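\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\begin{document}

\title{A short analysis of the improved Fishburn algorithm\\ for difference constraints over a finite set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cifuentes, Soulignac, and Terlisky proved that a worklist version of Fishburn's algorithm solves $m$ difference constraints on $n$ unknowns, with values in a given sorted set of $k$ reals, in $O(n+km)$ time under unit-cost arithmetic [arXiv:2211.05259]. We give a shorter proof of their theorem, for the same algorithm and every processing order, that dispenses with the characterization of the worklist.
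\end{abstract}

\section{Introduction}

Let $X=\{x_1,\ldots,x_n\}$ be a set of unknowns and $D=\{d_1<\ldots<d_k\}$ be a nonempty set of reals. A \emph{difference constraint} $e_{ij}$ is an inequality $x_i\leq x_j+b_{ij}$ with $b_{ij}\in\mathbb{R}$. Together with $X$, a family $S$ of $m$ such constraints forms a \emph{system} $(X,S)$. We allow $i=j$, as well as several constraints on the same pair of unknowns. A function $s\colon X\to D$ \emph{violates} $e_{ij}$ when $s(x_i)>s(x_j)+b_{ij}$, and it is a \emph{feasible solution restricted to $D$} when it violates no member of $S$.

Fishburn~\cite{Fishburn} finds such a solution by descent. Every unknown starts at $d_k$. As long as some $e_{ij}$ is violated, $x_i$ is lowered to the greatest element of $D$ not exceeding $s(x_j)+b_{ij}$, and infeasibility is reported if there is no such element. This takes $O(kmn)$ time if $S$ is searched afresh for each violation. Cifuentes, Soulignac, and Terlisky~\cite{CST} reach $O(n+km)$ by storing the unknowns that have to be lowered in a worklist $U$.

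The proof in~\cite{CST} first establishes three loop invariants, and then derives from them the running time and both directions of correctness. The most laborious invariant determines the exact contents of $U$ at every iteration, which requires following the effect of each update on each constraint. The purpose of this note is to remove that layer. To see that the output satisfies a constraint, we inspect a single step of the execution, namely the last one that writes to either of its unknowns. This requires neither an induction nor the fact that values decrease. The other two claims are the two sides of
\[
  s'(x_i)\;\leq\; t\;<\;s(x_i),
\]
where $t$ is the bound about to be imposed on $x_i$ and $s'$ is any feasible solution restricted to $D$. The right inequality yields the running time, and the left one shows that no feasible system is rejected.

The algorithm and the theorem belong to~\cite{CST}, whose proof is the only earlier one we know for this algorithm. We keep two of its observations: $s$ stays above every feasible solution, and each unknown is processed at most $k$ times because it is lowered every time. Looking at the last update of a value is a familiar device from label-correcting shortest path algorithms; our contribution is only the shorter proof to which it leads here. Similar time bounds were known earlier for other propagation algorithms. Van Hentenryck, Deville, and Teng~\cite{VDT} enforce arc consistency on $m$ monotonic constraints over domains of size $k$ in $O(km)$ time. Following Hochbaum and Naor~\cite{HN}, Bar-Yehuda and Rawitz~\cite{BR} study integer programs with two variables per constraint, and decide their feasibility in $O(km)$ time for ranges of size at most $k$. Rehof and Mogensen~\cite{RM} solve definite inequalities over a fixed finite semilattice in linear time. None of these results is used below.

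\section{A direct analysis}

Algorithm~\ref{alg} is Algorithm~2 of~\cite{CST}, written with a name $t$ for the tightest current bound on $x_i$. Steps~\ref{fail} and~\ref{update} are Steps~9 and~11 there, because $d\leq t$ holds exactly when $d-s(x_j)\leq b_{ij}$ for every $e_{ij}\in S$.\footnote{In the arXiv version of~\cite{CST}, the initialization of $U$ reads ``does satisfy''. The accompanying text and proof show that ``does not satisfy'' is meant, as in our Step~\ref{test all}.} The minimum that defines $t$ exists, since $x_i$ enters $U$ only on account of some $e_{ij}$.

As usual, additions and comparisons of reals have unit cost. The set $D$ is given as a sorted array, and $s(x_i)$ is stored as a position in it. The set $U$ is a list with a membership bit for each unknown, and each unknown has a list of the constraints in which it occurs. Building these lists and running Steps~\ref{init}--\ref{test all} takes $O(n+m)$ time.

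\begin{algorithm}[ht]
\caption{Fishburn's algorithm with a worklist~\cite{CST}}\label{alg}
\begin{algorithmic}[1]
  \Require a system $(X,S)$ and a set $D=\{d_1<\ldots<d_k\}$
  \Ensure a feasible solution restricted to $D$, or $\bot$ if there is none
  \State $s(x):=d_k$ for all $x\in X$\label{init}
  \State $U:=\{x_i\mid s \text{ violates some } e_{ij}\in S\}$\label{test all}
  \While{$U\neq\emptyset$}
    \State remove an arbitrary $x_i$ from $U$\label{remove}
    \State $t:=\min\{s(x_j)+b_{ij}\mid e_{ij}\in S\}$\label{bound}
    \State \textbf{if} $t<d_1$ \textbf{then return} $\bot$\label{fail}
    \State $s(x_i):=\max\{d\in D\mid d\leq t\}$\label{update}
    \State $U:=U\cup\{x_\ell\mid s \text{ violates some } e_{\ell i}\in S\}$\label{test}
  \EndWhile
  \State \Return $s$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\cite{CST}]
Run Algorithm~\ref{alg} on a system $(X,S)$ with $n$ unknowns and $m$ constraints and on a set $D=\{d_1<\ldots<d_k\}$ of reals. Whatever choices are made at Step~\ref{remove}:
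\begin{enumerate}[a), itemsep=0pt, topsep=.3\baselineskip]
  \item it halts within $O(n+km)$ time;
  \item any output $s\neq\bot$ is a feasible solution restricted to $D$;
  \item if a feasible solution restricted to $D$ exists, then the output is some $s\neq\bot$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) We claim that $t<s(x_i)$ at each execution of Step~\ref{bound}. By induction, the earlier iterations have only lowered values of $s$. When $x_i$ last entered $U$, we had $s(x_j)+b_{ij}<s(x_i)$ for some $e_{ij}\in S$. While $x_i$ waited in $U$, the right side did not change and the left side did not grow. This proves the claim.

Hence, an iteration that removes $x_i$ either lowers $s(x_i)$ within $D$ or halts, so $x_i$ is removed at most $k$ times. Apart from Step~\ref{update}, such an iteration spends $O(1)$ time per constraint in which $x_i$ occurs. This is $O(km)$ overall, as a constraint has at most two unknowns. Step~\ref{update} is done by walking down $D$ from the current value, which totals fewer than $k$ moves for each of the at most $m$ unknowns that ever enter $U$. With the initialization, the time is $O(n+km)$.

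\medskip
b) Only elements of $D$ are assigned. Fix $e_{ij}\in S$ and consider the last step of the execution that assigns a value to $x_i$ or $x_j$, counting Step~\ref{init} as one step. It suffices to show that $e_{ij}$ holds right after it. If this step assigns $x_j$, then the next one (Step~\ref{test all} or~\ref{test}) tests $e_{ij}$. A violation would put $x_i$ in $U$, so $x_i$ would be assigned again before $s$ is returned, contrary to our choice. If the step does not assign $x_j$, then it is Step~\ref{update} for $x_i$, which gives $s(x_i)\leq t\leq s(x_j)+b_{ij}$.

\medskip
c) Let $s'$ be a feasible solution restricted to $D$, so $s'\leq s$ pointwise after Step~\ref{init}. If $s'\leq s$ when $x_i$ is removed, then $s'(x_i)\leq s'(x_j)+b_{ij}\leq s(x_j)+b_{ij}$ for every $e_{ij}\in S$. Thus $s'(x_i)$ is an element of $D$ not exceeding $t$, so Step~\ref{fail} does not return and Step~\ref{update} preserves $s'\leq s$. Therefore $\bot$ is never returned, and by~a) the algorithm returns $s$.
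\end{proof}

\begin{thebibliography}{9}

\bibitem{BR}
R.~Bar-Yehuda and D.~Rawitz.
\newblock Efficient algorithms for integer programs with two variables per constraint.
\newblock \emph{Algorithmica}, 29:595--609, 2001.

\bibitem{CST}
S.~Cifuentes, F.~J. Soulignac, and P.~Terlisky.
\newblock Complexity of solving a system of difference constraints with variables restricted to a finite set.
\newblock arXiv:2211.05259, 2022.

\bibitem{Fishburn}
J.~P. Fishburn.
\newblock Solving a system of difference constraints with variables restricted to a finite set.
\newblock \emph{Inform Process Lett}, 82(3):143--144, 2002.

\bibitem{HN}
D.~S. Hochbaum and J.~Naor.
\newblock Simple and fast algorithms for linear and integer programs with two variables per inequality.
\newblock \emph{SIAM J Comput}, 23(6):1179--1192, 1994.

\bibitem{RM}
J.~Rehof and T.~{\AE}. Mogensen.
\newblock Tractable constraints in finite semilattices.
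\newblock \emph{Sci Comput Program}, 35:191--221, 1999.

\bibitem{VDT}
P.~Van~Hentenryck, Y.~Deville, and C.-M. Teng.
\newblock A generic arc-consistency algorithm and its specializations.
\newblock \emph{Artif Intell}, 57:291--321, 1992.

\end{thebibliography}

\end{document}
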